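\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\ldf}{{\underline{F}}}
\newcommand{\udf}{{\overline{F}}}
\newcommand{\lE}{\underline{\mathbb{E}}}
\newcommand{\uE}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eran}{e^{\mathrm{ran}}}
\newcommand{\edet}{e^{\mathrm{det}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Optimal errors for p-box expectations]{Computing expectations with univariate p-boxes: optimal errors and optimal points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately, in the worst case, the lower expectation of a
$1$-Lipschitz function over a univariate p-box can be computed from $n$ values
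of the function. For randomized algorithms, every p-box with finite means, and
functions with at most $k$ local minima at unknown positions, we find the
optimal error up to absolute constant factors in the error and in $n$. If the
two bounds have a finite moment of order greater than one, this error is
$O(n^{-3/2})$ for monotone functions and functions with one maximum, but has
exact order $1/n$ as soon as one minimum is allowed and the bounds differ. Under
the same moment condition, $n$ times the optimal deterministic error on all
$1$-Lipschitz functions tends to $\frac14\max_F(\int\sqrt{F'})^2$, where $F$
ranges over the p-box. When this limit is positive, a maximizing $F$ gives the
asymptotically optimal distribution of the evaluation points.
\end{abstract}
\maketitle

\section{Introduction}

When a probability distribution is only partly known, it is common to enclose
its cumulative distribution function between two bounds. Such a pair is called a
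p-box~\cite{Ferson}. Decisions are then based on the lower and upper
expectations of a loss or utility $h$. In many applications $h$ is the output of
an expensive model, and the cost of a computation is the number of times that
$h$ is evaluated.

Utkin and Destercke~\cite{UD} studied these expectations by linear programming
and by random sets. They described extremizing distributions in terms of the
extrema of $h$, whose positions are taken as data, and they proposed
discretizations for the cases where no closed form is available. They argued that
knowing the behaviour of $h$ makes the computation much cheaper, and they asked
how the points or levels of a discretization are best chosen. In this paper we
measure the value of that knowledge, and we answer the question about points, in
the worst case over Lipschitz functions. Our lower bounds hold for all adaptive
algorithms, and non-adaptive algorithms match them.

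Earlier numerical work on imprecise expectations analyses particular methods.
These include slicing the p-box~\cite{Tonon,Iskandar}, sampling its
levels~\cite{Alvarez}, and Monte Carlo estimators whose bias and consistency are
studied in~\cite{Troffaes,Decadt}. Quasi-Monte Carlo error bounds for distorted
probabilities are given in~\cite{Nakano}. Optimal errors are classical in two
extreme cases. If the p-box only says that the variable lies in an interval, the
problem is global minimization, and the error has order $1/n$ with or without
randomization~\cite{Novak}. If the two bounds coincide, the problem is
integration. Randomization then improves $1/n$ to $n^{-3/2}$ for the uniform
distribution~\cite{Bakhvalov}. For a general distribution, Dereich,
M\"uller-Gronbach and Ritter~\cite{DMR} identify the deterministic error with
the quantization error, and bound the randomized error from both sides by
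quantization errors and their differences. Theirs is the work closest to ours.
We know of no corresponding results for the p-boxes between these extremes.

We prove two main results. The first (Proposition~\ref{prop:ran}) gives the
randomized error for every p-box with finite means, every budget $n$ and every
bound $k$ on the number of local minima, up to absolute factors in the error and
in $n$. For a uniform variable on $[0,1]$ known with imprecision $\delta\le1$,
it has the order
\[
n^{-3/2}+\min\bigl(\delta\sqrt k,\sqrt\delta\bigr)\,n^{-1}.
\]
The second (Proposition~\ref{prop:det}) gives the exact asymptotic constant for
deterministic algorithms, under a moment condition. It says that a p-box is
asymptotically exactly as hard as the hardest single distribution it contains.
The first result shows that this fails for randomized algorithms, by a factor of
order at least $\sqrt n$ when the two bounds differ.

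Section~\ref{sec:prob} states the problem and gives two tools. We then consider
larger and larger classes of functions: those with no local minimum in
Section~\ref{sec:simple}, and those with at most $k$ in Section~\ref{sec:k}.
Section~\ref{sec:det} treats deterministic algorithms and the choice of points.

\section{General problem statement}\label{sec:prob}

Let $\ldf\le\udf$ be distribution functions with finite first moments, and let
$\Phi$ be the set of distribution functions between them. No continuity is
assumed. Some statements need the stronger condition
\begin{equation}\tag{M}
\int|x|^p\dd\ldf+\int|x|^p\dd\udf<\infty\quad\text{for some }p>1.
\end{equation}
We write $F^{-1}(\gamma)=\inf\{x:F(x)\ge\gamma\}$, and $F'$ for the density of
the absolutely continuous part of $\mathrm{d}F$. For a level $\gamma\in(0,1)$, put
\[
l(\gamma)=\udf^{-1}(\gamma),\quad u(\gamma)=\ldf^{-1}(\gamma),\quad
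A_\gamma=[l(\gamma),u(\gamma)],
\]
and let $m(\gamma)$ and $w(\gamma)$ be the midpoint and the length of
$A_\gamma$. If $h$ is continuous and $\max_{A_\gamma}|h|$ is integrable, the
random set formula used in~\cite{UD} reads
\begin{equation}\label{eq:rs}
\lE(h):=\inf_{F\in\Phi}\int h\dd F=\int_0^1M(\gamma)\dd\gamma,
\qquad M(\gamma)=\min_{A_\gamma}h .
\end{equation}
Indeed, $F^{-1}(\gamma)\in A_\gamma$ for all $F\in\Phi$, and the leftmost
minimizer of $h$ on $A_\gamma$ has its distribution in $\Phi$. The upper
expectation is $\uE(h)=-\lE(-h)$.

The letters $c,C$ denote positive absolute constants, which may change from line
to line, and $a\asymp b$ means $cb\le a\le Cb$.

\subsection{Algorithms and errors}

Let $\cH_\infty$ be the class of $1$-Lipschitz functions on $\R$. A function is
\emph{unimodal} on an interval if it is first non-decreasing and then
non-increasing there, where either part may be missing. For finite $k\ge0$, let
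$\cH_k$ consist of those $h\in\cH_\infty$ for which there is a set $B$ of at
most $k$ points such that $h$ is unimodal on each component of $\R\setminus B$.
This is what we mean by having at most $k$ local minima. For $k=\infty$ we take
$B=\R$. In all cases, $M(\gamma)$ is attained at an endpoint of $A_\gamma$ or at
a point of $B$.

An algorithm knows the p-box and $k$, but not $B$. It evaluates $h$ at
adaptively chosen points, and all other computations are free. We denote by
$\edet_n$ the infimum of the worst-case errors on $\cH_\infty$ of deterministic
algorithms with at most $n$ evaluations. We denote by $\eran_n(k)$ the infimum
of the worst-case root mean square errors on $\cH_k$ of randomized algorithms
whose expected number of evaluations is at most $n$ for each $h\in\cH_k$.

For a finite set $S\ne\emptyset$, let $d_S(x)=\dist(x,S)$, and let $\pi_S(x)$ be
the leftmost nearest point of $S$. The quantization errors are
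\[
q_n(F)=\min_{|S|\le n}\int d_S\dd F,\qquad q_n=q_n(\ldf)+q_n(\udf).
\]
The minimum exists~\cite{GL}. If $F$ has a finite moment of order greater than
one, Zador's theorem~\cite[Theorem 6.2]{GL} states that
\begin{equation}\label{eq:zador}
\lim_{n\to\infty} n\,q_n(F)=\frac14\Bigl(\int\sqrt{F'}\dd x\Bigr)^2<\infty .
\end{equation}

\subsection{The cells of a p-box}

We apply Whitney's decomposition~\cite[Ch.~VI]{Stein} to the non-negative
$1$-Lipschitz function
\[
r(x)=\inf_\gamma\max\bigl(x-l(\gamma),\,u(\gamma)-x\bigr).
\]
Since $l$ and $u$ are non-decreasing, we have for every $\gamma$
\begin{equation}\label{eq:r}
r(x)\ge\min\bigl(x-l(\gamma),\,u(\gamma)-x\bigr),
\qquad\text{and hence}\qquad r(m(\gamma))=w(\gamma)/2 .
\end{equation}
A \emph{cell} is a maximal dyadic interval $D=[i2^j,(i+1)2^j)$ such that
$|D|\le\inf_Dr$. The cells partition $\{r>0\}$. The dyadic parent of a cell
contains a point where $r<2|D|$, so
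\begin{equation}\label{eq:whitney}
|D|\le r\le4|D|\quad\text{on }D.
\end{equation}
The intervals of levels $J_D=\{\gamma:m(\gamma)\in D\}$ partition $\{w>0\}$. We
call $s_D=|D|\,|J_D|$ the \emph{area} of $D$, and we let $T_D$ be the interior
of $\bigcup_{\gamma\in J_D}A_\gamma$.

\begin{lemma}\label{lem:cells}
The cells have the following properties.
\begin{enumerate}
\item[(a)] If $\gamma\in J_D$, then $D\subset A_\gamma$ and
$2|D|\le w(\gamma)\le8|D|$. The set $T_D$ is an interval of length at most
$9|D|$, and $\sum_Ds_D\asymp\int(\udf-\ldf)\dd x$.
\item[(b)] The cells $D'$ meeting $T_D$ satisfy $\sum|D'|\le25|D|$ and
$\sum|D'|^{2/3}\le C|D|^{2/3}$.
\item[(c)] For every $x$, we have
$\sum_{D:\,x\in T_D}\dist(x,\partial T_D)/|D|\le C$.
\item[(d)] For $n\ge1$ and $\tau>0$, we have
$\sum_D\min(1,s_D/\tau)\le54n+q_n/\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:r}, \eqref{eq:whitney} and
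$\int w\dd\gamma=\int(\udf-\ldf)\dd x$. Next, every $x\in T_D$ satisfies
\begin{equation}\label{eq:TD}
\dist(x,D)\le4|D|,\qquad r(x)\le8|D|,\qquad \dist(x,\partial T_D)\le5r(x).
\end{equation}
The first two inequalities follow from (a) and \eqref{eq:whitney}, and so does
the third if $x\in D$. If $x$ is to the left of $D$, then \eqref{eq:r} gives
$r(x)\ge x-l(\gamma)$ for all $\gamma\in J_D$, so $r(x)\ge x-\inf T_D$. The other
side is symmetric.

By \eqref{eq:TD}, a cell $D'$ meeting $T_D$ has length at most $8|D|$ and is
within $20|D'|$ of $\partial T_D$. These cells therefore lie in an interval of
length $25|D|$, and there are at most $C$ of each length. This gives (b). In (c),
there are at most ten cells of each length, all lengths are at least $r(x)/8$,
and each term is at most $5r(x)/|D|$. The sum is thus bounded by a geometric
series.

For (d), let $S$ and $S'$ attain $q_n(\udf)$ and $q_n(\ldf)$. The function
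$\hat m=(\pi_S\circ l+\pi_{S'}\circ u)/2$ takes fewer than $2n$ values, since
both summands are monotone, and $\int|m-\hat m|\le q_n/2$. Say that $D$ is near
$z$ if $\dist(z,D)\le|D|/2$. Then $|D|/2\le r(z)\le9|D|/2$ and
$D\subset[z-3r(z),z+3r(z)]$, so at most $27$ cells are near $z$. At most $54n$
cells are thus near a value of $\hat m$. Every other cell has
$s_D\le2\int_{J_D}|m-\hat m|$, so these cells have total area at most $q_n$.
\end{proof}

List the positive areas as $s_1\ge s_2\ge\cdots$, followed by zeros if there are
finitely many. Our bounds use the quantities
\[
V_k=\Bigl(\sum_{j\le k}s_j^{2/3}\Bigr)^{3/2},\qquad R_k=\sum_{j>k}s_j,\qquad
W_k=V_k+\sqrt k\,R_k,\qquad W_\infty=V_\infty .
\]
In particular $W_0=0$, and $W_1$ is the total area of the cells.

\subsection{A tool for lower bounds}

The next lemma is a version of Bakhvalov's averaging
argument~\cite{Bakhvalov,Novak}. It uses a monotonicity assumption in place of
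the linearity of the integral.

\begin{lemma}\label{lem:lower}
Let $\psi_{j,i}$, $1\le i\le n_j$, be finitely many groups of functions such
that all the sets $\{\psi_{j,i}\ne0\}$ are disjoint, and put $\psi_{j,0}=0$.
Assume that, for some function $h_0$, all the functions
$h_\xi=h_0+\sum_j\psi_{j,\xi_j}$ with $0\le\xi_j\le n_j$ belong to $\cH_k$.
Assume also that, for a fixed sign, changing any $\xi_j$ from zero to a non-zero
value always increases $Y=\pm\lE(h_\xi)$ by at least $\tau\sqrt{n_j}$. If
$\sum_jn_j\ge4n$, then $\eran_n(k)\ge\tau\sqrt{n/2}$.
\end{lemma}

\begin{proof}
Choose the $\xi_j$ independently, equal to $0$ with probability $1/2$ and
uniform on $\{1,\dots,n_j\}$ otherwise. An evaluation of $h_\xi$ either gives no
information or amounts to one test ``is $\xi_j=i$?''. Let $\mathcal T$ be the
record of the random choices of the algorithm and of all the answers. Given
$\mathcal T$, the $\xi_j$ are still independent. With
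$p_j=P(\xi_j\ne0\mid\mathcal T)$, the conditional covariance of $Y$ and
$I_{\{\xi_j\ne0\}}$ is therefore at least $p_j(1-p_j)\tau\sqrt{n_j}$. Bessel's
inequality gives
\[
\operatorname{Var}(Y\mid\mathcal T)\ge\tau^2\sum_jn_jp_j(1-p_j).
\]
Let $\ell_j$ be the number of different indices tested in group $j$. If
$\xi_j=0$, then $p_j=(n_j-\ell_j)/(2n_j-\ell_j)\ge\frac12(1-\ell_j/n_j)$. Hence
\[
E\bigl[p_j(1-p_j)\bigr]=E\bigl[p_jI_{\{\xi_j=0\}}\bigr]
\ge\frac14-\frac{E\ell_j}{2n_j}.
\]
As $\sum_jE\ell_j\le n$, the mean square error, averaged over $\xi$, is at least
$E\operatorname{Var}(Y\mid\mathcal T)\ge\tau^2(n-n/2)$.
\end{proof}

\section{The simple case of functions without local minima}\label{sec:simple}

The class $\cH_0$ consists of the monotone functions and the functions with one
maximum in $\cH_\infty$. For it, only the two bounding distributions matter.

\begin{proposition}\label{prop:simple}
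For every p-box with finite first moments, all $n\ge1$ and all $0\le k\le\infty$,
\[
\eran_n(k)\ge\frac{q_{4n}}{24\sqrt n},\qquad
\eran_{4n}(0)\le\frac{q_n}{\sqrt n}.
\]
More generally, let $b:(0,1)\to\R\cup\{+\infty\}$ be a known measurable function
that is bounded below. For $h\in\cH_\infty$, the integral
$\int_0^1\min(h\circ l,h\circ u,b)\dd\gamma$ has an unbiased estimator with $4n$
evaluations and variance at most $q_n^2/n$.
\end{proposition}

\begin{proof}[\textbf{Proof of the lower bound}]
Let $0<t<q_{4n}(\udf)/(4n)$. Starting from $x_0=-\infty$, choose
$x_1<x_2<\cdots$ in turn so that each function
$\psi_j(x)=\max(0,\min(x-x_{j-1},x_j-x))$ has $\int\psi_j\dd\udf=t$. The
integral is continuous in $x_j$, so $x_1$ exists. If the construction stopped
at $x_j$ with $j<4n$, then $\int\max(0,x-x_j)\dd\udf\le t$. The set
$\{x_1,\dots,x_j\}$ would then give $q_{4n}(\udf)\le4nt$, a contradiction.

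For $\xi\in\{0,1\}^{4n}$, the function $(x+\sum_j\xi_j\psi_j(x))/2$ is
non-decreasing and $1$-Lipschitz. Its lower expectation is its integral against
$\udf$. Lemma~\ref{lem:lower} with $n_j=1$ and $\tau=t/2$ yields
$q_{4n}(\udf)\le12\sqrt n\,\eran_n(k)$. Using $-x$ in place of the term $x$
gives the same bound for $\ldf$.
\end{proof}

\begin{proof}[\textbf{Proof of the upper bound}]
We combine importance sampling with the quantization control variate used
in~\cite[Theorem 2]{DMR}. Let $S$ and $S'$ attain $q_n(\udf)$ and $q_n(\ldf)$.
After $2n$ evaluations, the function
$\min(h\circ\pi_S\circ l,\,h\circ\pi_{S'}\circ u,\,b)$ is known and can be
integrated. It differs from the integrand by at most
$\Delta=d_S\circ l+d_{S'}\circ u$, and $\int\Delta=q_n$. If $q_n>0$, draw $n$
independent levels with density $\Delta/q_n$, and average the difference divided
by this density. Each term costs two evaluations and is bounded by $q_n$ in
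absolute value. For $h\in\cH_0$, take $b=+\infty$.
\end{proof}

Suppose that $k$ is finite and that the set $B$ is given, as in~\cite{UD}. We
can then take $b(\gamma)=\min_{B\cap A_\gamma}h$, and obtain the error
$q_n/\sqrt n$ on $\cH_k$ with $4n+k$ evaluations. Under (M), this is
$O(n^{-3/2})$.

\begin{example}\label{ex:exp}
The running example of~\cite{UD} has $\ldf(x)=1-e^{-0.2x}$ and
$\udf(x)=1-e^{-0.5x}$ for $x\ge0$. By \eqref{eq:zador}, $q_n\sim7/n$. The best
randomized error on $\cH_0$ thus has order $n^{-3/2}$, even though the position
of the maximum is unknown.
\end{example}

\section{Functions with local minima at unknown positions}\label{sec:k}

When $B$ is not given, a second term appears, and no algorithm can remove it.

\begin{proposition}\label{prop:ran}
For every p-box with finite first moments, all $n\ge1$ and all $0\le k\le\infty$,
\[
\eran_n(k)\ge c\,\rho_{4n}(k),\qquad \eran_{36n}(k)\le C\rho_n(k),
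\qquad\text{where}\quad
\rho_n(k)=\frac{q_n}{\sqrt n}+\frac{W_{\min(k,n)}}{n}.
\]
The upper bound is achieved by an unbiased non-adaptive algorithm.
\end{proposition}

By Proposition~\ref{prop:simple}, we may assume that $k\ge1$ and $s_1>0$. Only
cells of positive area are used in the two proofs.

\begin{proof}[\textbf{Proof of the lower bound}]
We divide the cells into at most $k$ groups and hide at most one narrow dip in
each group. The difficulty is that a dip may have no effect on $M(\gamma)$ if
$A_\gamma$ also contains a deeper one.

\textbf{Step (1): groups.} Let $\kappa=\min(k,4n)$. For $j\le\kappa$, group $j$
consists of the cells of ranks $j,j+\kappa,j+2\kappa,\dots$. Its total area
$a_j$ satisfies $a_j\ge s_j$ and $a_j\ge a_\kappa\ge R_\kappa/\kappa$. Hence
$(\sum_ja_j^{2/3})^{3/2}\ge W_\kappa/2$. Choose $\tau>0$ so that the numbers
$N_j=(a_j/\tau)^{2/3}$ have sum $625n$. Then $W_\kappa\le Cn^{3/2}\tau$, and it
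is enough to prove
\begin{equation}\label{eq:goal}
\eran_n(k)\ge\tau\sqrt n/24 .
\end{equation}
If $\tau\le q_{4n}/n$, this follows from Proposition~\ref{prop:simple}. We
therefore assume $\tau>q_{4n}/n$.

For a cell $D$ of group $j$, put
\[
n_D=\Bigl\lfloor\frac{N_js_D}{a_j}\Bigr\rfloor
=\Bigl\lfloor\frac{s_D}{\tau\sqrt{N_j}}\Bigr\rfloor .
\]
Before rounding, these numbers have sum $625n$. The groups with $N_j<1$ lose at
most $4n$ in total by rounding. In the other groups each cell loses at most
$\min(1,s_D/\tau)$, which by Lemma~\ref{lem:cells}(d) makes at most
$216n+q_{4n}/\tau\le217n$. Thus $\sum_Dn_D\ge404n$. We discard the cells with
$n_D=0$, which leaves finitely many.

Split $D$ into $n_D$ equal intervals. The \emph{dip} of such an interval is
minus the distance to its complement. It has depth $\beta_D=|D|/(2n_D)$.

\textbf{Step (2): removing conflicts.} Write $D\to D'$ if $D'\ne D$ meets $T_D$
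and $\beta_{D'}>\beta_D/2$. In that case $n_{D'}<2n_D|D'|/|D|$. By
Lemma~\ref{lem:cells}(b),
\[
\sum_{D':\,D\to D'}n_{D'}\le50n_D .
\]
Write $D\sim D'$ if there is an arrow in either direction. Within any family of
cells,
\[
\sum_Dn_D\sum_{D'\sim D}n_{D'}\le2\sum_{D\to D'}n_Dn_{D'}\le100\sum_Dn_D^2 .
\]
Every non-empty family therefore has a member $D$ with
$\sum_{D'\sim D}n_{D'}\le100n_D$. Keep such a cell, remove it and its
neighbours from the family, and repeat. No two kept cells are joined by an
arrow, and together they carry at least $404n/101=4n$ dips.

\textbf{Step (3): the effect of one dip.} Let $\psi_{j,1},\dots,\psi_{j,n_j}$ be
the dips in the kept cells of group $j$, so that $n_j\le N_j$. Omit the groups
with $n_j=0$, and take $h_0=0$. Each $h_\xi$ is a sum of at most $\kappa$
disjoint dips, so it belongs to $\cH_k$.

Suppose that $\xi_j=0$ and that we add a dip in a kept cell $D$ of group $j$. For
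$\gamma\in J_D$, Step (2) shows that $M(\gamma)\ge-\beta_D/2$ before the change.
After it, $M(\gamma)=-\beta_D$, because $D\subset A_\gamma$. At the other levels
$M$ does not increase. So $\lE(h_\xi)$ decreases by at least
\[
\frac{|J_D|\beta_D}{2}=\frac{s_D}{4n_D}\ge\frac\tau4\sqrt{N_j}
\ge\frac\tau4\sqrt{n_j}.
\]
Lemma~\ref{lem:lower} now gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[\textbf{Proof of the upper bound}]
We use multilevel sampling~\cite{Heinrich,Giles}, made unbiased by a random
choice of terms in the manner of Rhee and Glynn~\cite{RG}. The grids are refined
near the ends of $T_D$. This prevents one minimum from producing large errors in
many cells.

\textbf{Step (1): grids.} For $i\ge0$, let $S_{D,i}$ consist of the points of
$T_D$ at distance $|T_D|j^24^{-i}$ from either end, for $1\le j<2^i$. These sets
increase with $i$, and $S_{D,0}=\emptyset$. For $\gamma\in J_D$, let
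$M_i(\gamma)$ be the minimum of $h$ on
\begin{equation}\label{eq:grid}
\{l(\gamma),u(\gamma)\}\cup(S_{D,i}\cap A_\gamma).
\end{equation}
It costs at most $2^{i+1}$ evaluations.

Let $x\in T_D$ have distance $y$ to $\partial T_D$. Taking
$j=\lfloor2^i\sqrt{y/|T_D|}\rfloor$ shows that $x$ is within
$2^{1-i}\sqrt{|T_D|y}$ of $S_{D,i}\cup\partial T_D$. If $x\in A_\gamma$, it is at
least as close to the set \eqref{eq:grid}. Define
\[
\theta_D=\sup\bigl\{\dist(x,\partial T_D)/|D|:\ x\in B\cap T_D\bigr\},
\qquad\sup\emptyset=0 .
\]
As $M(\gamma)$ is attained at an endpoint of $A_\gamma$ or in $B\cap T_D$, we get
\begin{equation}\label{eq:Mi}
0\le M_i-M\le6|D|\sqrt{\theta_D}\,2^{-i}\quad\text{on }J_D .
\end{equation}
By Lemma~\ref{lem:cells}(a) and (c), $\theta_D\le5$ and $\sum_D\theta_D\le Ck$.

\textbf{Step (2): the algorithm.} Let $\kappa=\min(k,n)$. Give the cell $D$ the
budget $\nu_D=n(s_D/V_\kappa)^{2/3}$ if its rank is at most $\kappa$, and
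$\nu_D=ns_D/R_\kappa$ otherwise. Then $\sum_D\nu_D\le2n$. Put
$i_D=\max(0,\lfloor\log_2\nu_D\rfloor)$. Let $\widetilde M=M_{i_D}$ on each
$J_D$, and $\widetilde M=\min(h\circ l,h\circ u)$ at the other levels, where
$l=u$ almost everywhere. By \eqref{eq:rs} and \eqref{eq:Mi},
\[
\lE(h)=\int_0^1\widetilde M\dd\gamma
-\sum_D\sum_{i\ge i_D}\int_{J_D}(M_i-M_{i+1})\dd\gamma .
\]
We evaluate $h$ on all the sets $S_{D,i_D}$, which have at most
$2\sum_D\nu_D\le4n$ points. Proposition~\ref{prop:simple} then estimates the
first integral with $4n$ further evaluations and variance at most $q_n^2/n$.

For the double sum, select each pair $(D,i)$ independently with probability
\[
p_{D,i}=\min(1,\nu_D)\,2^{-3(i-i_D)/2}.
\]
For each selected pair, draw an independent uniform $\gamma\in J_D$ and add
$|J_D|(M_i(\gamma)-M_{i+1}(\gamma))/p_{D,i}$. This estimator is unbiased. Its
expected cost in $D$ is at most $\sum_ip_{D,i}2^{i+2}\le14\nu_D$. The total
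expected cost is thus at most $36n$, and no evaluation point depends on $h$.

\textbf{Step (3): the variance.} By \eqref{eq:Mi}, the variance due to $D$ is at
most
\[
\sum_{i\ge i_D}\frac{36\,\theta_Ds_D^2\,4^{-i}}{p_{D,i}}
\le\frac{C\theta_Ds_D^2}{\max(\nu_D,\nu_D^2)} .
\]
The first $\kappa$ cells contribute at most
$C\sum s_D^2/\nu_D^2=CV_\kappa^2/n^2$. If $k\le n$, the others contribute at most
$C\sum\theta_DR_\kappa^2/n^2\le C\kappa R_\kappa^2/n^2$. If $k>n$, they
contribute at most $C\sum s_D^2/\nu_D=CR_\kappa^2/n=C\kappa R_\kappa^2/n^2$. The
sum is at most $CW_\kappa^2/n^2$, as required.
\end{proof}

For large $n$, the result can be read directly from the p-box in the two extreme
cases $k=1$ and $k=\infty$. Let $v=\udf-\ldf$, and let
$\mathcal R=\{(x,\gamma):l(\gamma)\le x<u(\gamma)\}$ be the region between the
two bounds. Its vertical and horizontal sections have lengths $v(x)$ and
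$w(\gamma)$.

\begin{proposition}\label{prop:asym}
Assume \textup{(M)}. For $0\le k\le\infty$,
\[
cW_k\le\liminf_{n\to\infty}n\,\eran_n(k)\le\limsup_{n\to\infty}n\,\eran_n(k)
\le CW_k<\infty .
\]
In particular, $\eran_n(k)$ has exact order $1/n$ if $k\ge1$ and $\ldf\ne\udf$.
Moreover,
\[
W_1\asymp\iint_{\mathcal R}\dd x\dd\gamma,\qquad
W_\infty\asymp\Bigl(\iint_{\mathcal R}
\frac{\mathrm{d}x\dd\gamma}{\sqrt[3]{v(x)w(\gamma)}}\Bigr)^{3/2}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:zador}, $q_n=O(1/n)$. Lemma~\ref{lem:cells}(d) with $\tau=n^{-2}$
shows that $O(n)$ cells have area at least $n^{-2}$, so $s_j=O(j^{-2})$. Hence
$W_n\to W_\infty<\infty$, and the first claim follows from
Proposition~\ref{prop:ran}. The formula for $W_1$ is in
Lemma~\ref{lem:cells}(a).

Let $\Lambda=\iint_{\mathcal R}(vw)^{-1/3}$ and $\Sigma=\sum_Ds_D^{2/3}$. We
must show that $\Lambda\asymp\Sigma$. On the part of $\mathcal R$ where
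$\gamma\in J_D$, the functions $1/v$, $1/w$ and $1$ have integrals at most
$9|D|$, $|J_D|$ and $8s_D$. H\"older's inequality gives $\Lambda\le C\Sigma$.

Conversely, let $\sigma_D=\int_Dv\dd x$. If $s_D>0$, then $w\le8|D|$ on $J_D$,
and Jensen's inequality shows that $D\times J_D$ contributes at least
$\frac12s_D\sigma_D^{-1/3}$ to $\Lambda$. Also,
$\sigma_{D'}\le\sum_{D:\,T_D\cap D'\ne\emptyset}|D'|\,|J_D|$. The subadditivity
of $t^{2/3}$ and Lemma~\ref{lem:cells}(b) then give
$\sum\sigma_D^{2/3}\le C\Sigma$. Summing over the cells of positive area,
\[
\Sigma\le\Bigl(\sum s_D\sigma_D^{-1/3}\Bigr)^{2/3}
\Bigl(\sum\sigma_D^{2/3}\Bigr)^{1/3}\le C\Lambda^{2/3}\Sigma^{1/3}.
\]
Since $\Sigma$ is finite, $\Sigma\le C\Lambda$.
\end{proof}

In Example~\ref{ex:exp}, a single minimum at an unknown position therefore
changes the best rate from $n^{-3/2}$ to $1/n$. The next example shows at which
budget this change takes place.

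\begin{example}\label{ex:strip}
Let $A_\gamma=[\gamma,\gamma+\delta]$ with $0<\delta\le1$, so that $q_n=1/(2n)$.
There are at most $C/\delta$ cells of positive area. Each has area at most
$\delta^2$, and their total area has order $\delta$. Hence
$W_k\asymp\min(\delta\sqrt k,\sqrt\delta)$, and for $n\ge36$,
\[
\eran_n(k)\asymp n^{-3/2}+\min\bigl(\delta\sqrt k,\sqrt\delta\bigr)\,n^{-1}.
\]
(Replacing $\min(k,n)$ by $k$ matters only if $\delta n<1$, and then the first
term dominates.) The rate $n^{-3/2}$ lasts until $n$ is of order $\delta^{-2}$
when $k=1$, and until $n$ is of order $\delta^{-1}$ when $k=\infty$.
\end{example}

\section{General functions: the best choice of points}\label{sec:det}

We now consider deterministic algorithms on $\cH_\infty$. They include the
discretized linear programs of~\cite{UD}, with any choice of points.

\begin{proposition}\label{prop:det}
Assume \textup{(M)}. Then $H=\max_{F\in\Phi}\int\sqrt{F'}\dd x$ exists and is
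finite, and
\[
\lim_{n\to\infty}n\,\edet_n=\frac{H^2}{4}.
\]
This limit is achieved by non-adaptive algorithms. If $H>0$ and $F_\circ$ is a
maximizer, then for every sequence of non-adaptive $n$-point algorithms
achieving the limit, the empirical distribution of the points converges weakly
to the distribution with density $\sqrt{F_\circ'}/H$.
\end{proposition}

We first give a dual form of $H$. Let $\mu$ be the singular part of
$\mathrm{d}\ldf+\mathrm{d}\udf$. Let $\mathcal A$ be the convex set of continuous
functions $\phi>0$ such that $\phi(x)=O((1+|x|)^p)$ and $\int\mathrm{d}x/\phi\le1$.

\begin{lemma}\label{lem:dual}
Under \textup{(M)}, the maximum $H$ exists and is finite, and
\[
H^2=\inf_{\phi\in\mathcal A}\Bigl(\uE(\phi)+2\int\phi\dd\mu\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\Gamma(F,\phi)=\int\phi\dd F+2\int\phi\dd\mu$. Fix $F\in\Phi$ and let
$Z=\int\sqrt{F'}$. We claim that $\inf_\phi\Gamma(F,\phi)=Z^2$. The
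Cauchy--Schwarz inequality gives $Z^2\le\Gamma(F,\phi)<\infty$.

For the converse, let $\lambda=\sqrt{F'}/Z$, or $\lambda=0$ if $Z=0$. Let $\mu'$
be the singular part of $\mathrm{d}F+2\mu$, carried by a Lebesgue null set $N$.
Choose continuous $\lambda_i\ge0$ within $2^{-i}$ of
$\lambda I_{\R\setminus N}+iI_N$ in $L^1(\mathrm{d}x+\mu')$. Then
$\lambda_i\to\lambda$ Lebesgue almost everywhere, and $\lambda_i\to\infty$
$\mu'$-almost everywhere. Let $\lambda_*$ be the probability density
proportional to $(1+|x|)^{-p}$. For $0<\varepsilon<1/2$ and large $i$, the
function $\phi_i=((1-2\varepsilon)\lambda_i+\varepsilon\lambda_*)^{-1}$ is in
$\mathcal A$. Dominated convergence gives
$\lim_i\Gamma(F,\phi_i)\le Z^2/(1-2\varepsilon)$, which proves the claim.

The set $\Phi$ is convex and weakly compact. The function $\Gamma$ is affine in
each argument, and it is continuous in $F$ by (M), since $|F^{-1}|\le|l|+|u|$.
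Hence $\inf_\phi\Gamma$ is upper semicontinuous and attains its maximum. Under
these conditions, Fan's minimax theorem~\cite{Fan} states that
$\max_F\inf_\phi\Gamma=\inf_\phi\max_F\Gamma$.
\end{proof}

A \emph{gap} of $S=\{x_1<x_2<\cdots\}$ is an interval $(x_i,x_{i+1}]$. We write
$g_i$ for its length, and $g(x)=g_i$ on it. The function $d_S-g/4$ has integral
zero on each gap. We shall use the following fact, where $I$ ranges over the
subintervals of a fixed bounded interval and $f$ is integrable:
\begin{equation}\label{eq:weak}
\sup|\omega_n|=O(1/n),\quad \sup_I\Bigl|\int_I\omega_n\Bigr|=o(1/n)
\quad\Longrightarrow\quad \sup_I\Bigl|\int_I\omega_nf\Bigr|=o(1/n).
\end{equation}
It follows by approximating $f$ in $L^1$ by step functions. The conclusion is
uniform over any family of sequences for which the assumptions are uniform.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:det}, lower bound and distribution of the points}]
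Consider algorithms with at most $n$ evaluations and errors $\mathcal E_n$, and
let $S_n$ be the points used for $h=0$. For any finite $S\supset S_n$, the
functions $d_S$ and $-d_S$ give the same output. Hence
\begin{equation}\label{eq:fool}
\mathcal E_n\ge\frac12\int_0^1\Bigl(\min_{A_\gamma}d_S+\max_{A_\gamma}d_S\Bigr)\dd\gamma .
\end{equation}
Fix $z\in\R$, $t>|z|$ and $\varepsilon,\eta>0$. Form $S$ by adding to $S_n$ the
point $z$ and $\lfloor\varepsilon n\rfloor$ equally spaced points from $-t$ to
$t$. All gaps in $[-t,t]$ then have length $O(1/n)$.

Put $X=F_\circ^{-1}$ on $\{w=0\}$. On $\{w\ge4\eta\}$, put
$X=F_\circ^{-1}+\eta$ where $F_\circ^{-1}\le m$, and $X=F_\circ^{-1}-\eta$
elsewhere. Let $f_0$ and $f_\eta$ be the densities of the absolutely continuous
parts of the images under $X$ of Lebesgue measure on these two sets of levels.
As $\eta\to0$, the omitted levels have vanishing measure. Since translation is
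continuous in $L^1$, it follows that $f_0+f_\eta\to F_\circ'$ in $L^1$.

If $w(\gamma)\ge4\eta$, then $[X-\eta,X+\eta]\subset A_\gamma$. If also $|X|<t$
and $n$ is large, then $A_\gamma$ contains the gap of $X$, so
$\max_{A_\gamma}d_S\ge g(X)/2$. By \eqref{eq:fool} and \eqref{eq:weak},
\[
\mathcal E_n\ge\int_{-t}^t\Bigl(d_Sf_0+\frac g4f_\eta\Bigr)\dd x
=\frac14\int_{-t}^tg\,(f_0+f_\eta)\dd x+o(1/n).
\]
Pass to any subsequence on which $|S_n\cap(-\infty,z]|/n$ has a limit $\theta$.
The integral of $1/g$ counts the gaps. Apply the Cauchy--Schwarz inequality on
$[-t,z]$ and on $[z,t]$, and let $n\to\infty$, $\eta\to0$ and $t\to\infty$, in
this order. With $H_z=\int_{-\infty}^z\sqrt{F_\circ'}$, we get
\[
\liminf 4n\,\mathcal E_n\ge\frac{H_z^2}{\theta+\varepsilon}
+\frac{(H-H_z)^2}{1-\theta+\varepsilon}.
\]
As $\varepsilon\to0$, the right-hand side has a limit of at least $H^2$. If
$H>0$, the limit exceeds $H^2$ unless $\theta=H_z/H$. This proves both claims.
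\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:det}, upper bound}]
Fix $\phi\in\mathcal A$ and $\varepsilon>0$. By Lemma~\ref{lem:dual}, it is
enough to find non-adaptive algorithms whose errors satisfy
\begin{equation}\label{eq:detgoal}
\limsup n\,\mathcal E_n\le\frac14\uE(\phi)+\frac12\int\phi\dd\mu+\varepsilon .
\end{equation}

\textbf{Step (1): the algorithm.} After scaling $\phi$ down, we may assume
$\int\mathrm{d}x/\phi=1$. Define $S=\{x_1,\dots,x_n\}$ by
$\int_{-\infty}^{x_i}\mathrm{d}x/\phi=i/(n+1)$. Then $ng\to\phi$ uniformly on
bounded sets. For large $n$ we have $d_S(x)\le1+|x|$, and the integral of
$1/\phi$ over $(x-d_S(x),x+d_S(x))$ is at most $1/n$. Hence
$nd_S(x)\le K(1+|x|)^p$, where $K$ depends only on $\phi$ and $p$.

Choose a finite family $\mathcal D$ of cells such that the integral of
$K\max_{x\in A_\gamma}(1+|x|)^p$ over $\bigcup_{D\notin\mathcal D}J_D$ is at
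most $\varepsilon$. Put $\widehat M(\gamma)=\min_{S\cap A_\gamma}h$. The
algorithm integrates the following estimate of $M(\gamma)$:
\[
\widehat M(\gamma)-\frac1{4n}\max_{A_\gamma}\phi
\quad\text{if }\gamma\in\bigcup_{D\in\mathcal D}J_D,
\qquad\qquad \min_{A_\gamma}h\circ\pi_S\quad\text{otherwise.}
\]
For a set $J$ of levels, let $\mu_J$ be the singular part of the sum of the
images under $l$ and $u$ of Lebesgue measure on $J$. This is additive in $J$, and
$\mu_{(0,1)}=\mu$.

The second estimate has error at most $\max_{A_\gamma}d_S$. The cells outside
$\mathcal D$ therefore contribute at most $\varepsilon/n$. On $P=\{w=0\}$ we
use \eqref{eq:weak} for the absolutely continuous part, $d_S\le g/2$ for the
singular part, and the bound on $nd_S$ for the tails. This gives
\[
\limsup n\int_Pd_S\circ l\dd\gamma
\le\frac14\int_P\phi\circ l\dd\gamma+\frac12\int\phi\dd\mu_P .
\]
To obtain \eqref{eq:detgoal}, it remains to show that for each
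$D\in\mathcal D$, uniformly in $h$,
\begin{equation}\label{eq:cell}
0\le n\int_{J_D}(\widehat M-M)\dd\gamma
\le\frac12\int_{J_D}\max_{A_\gamma}\phi\dd\gamma
+\frac12\int\phi\dd\mu_{J_D}+o(1).
\end{equation}
The first inequality is clear. The second does not hold level by level, since
$\widehat M-M$ can be close to a whole gap when the minimum is near an end of
$A_\gamma$. We show that this excess cancels between consecutive gaps.

\textbf{Step (2): one endpoint at a time.} Let $z$ be the point of $S$ nearest
to the centre of $D$, and let $n$ be large. On $J_D$, the minimum of $h$ over
$[l(\gamma),z]$ is non-decreasing in $\gamma$, and the minimum over
$[z,u(\gamma)]$ is non-increasing. So $J_D$ splits into two intervals $J'$ and
$J''$, on which $M$ equals the first and the second minimum respectively. (The
point of division plays the role of the level $\alpha$
in~\cite[Proposition 3]{UD}.) We treat $J'$, since $J''$ is symmetric.

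Let $Y_i$ be the minimum of $h$ on $S\cap[x_i,z]$, and
$t_i=(Y_{i+1}-Y_i)/2\ge0$. Consider the gaps $(x_i,x_{i+1}]$ that meet
$[\inf T_D,\inf D]$. They contain $l(J_D)$, and they satisfy $x_{i+2}\le z$ for
large $n$. Let $c_i$ be the centre of such a gap, and let $G_i$ be the largest
length of a gap in $[x_i,z]$. For $a\in(x_i,x_{i+1}]$ define
\[
\omega(a)=\min\bigl(t_{i+1},\,\max(-t_i,\,a-c_i)\bigr).
\]
We claim that
\begin{equation}\label{eq:clip}
\min_{[a,z]}h+G_i/2\ge Y_{i+1}+\omega(a).
\end{equation}
If $x\in[x_j,x_{j+1}]\subset[x_i,z]$, the Lipschitz condition gives
$h(x)+G_i/2\ge(Y_j+Y_{j+1})/2$. This is at least $Y_{i+1}+t_{i+1}$ if $j>i$, and
equals $Y_{i+1}-t_i$ if $j=i$. For $x\in[a,x_{i+1}]$ we also have
\[
h(x)+G_i/2\ge Y_{i+1}-(x_{i+1}-a)+g_i/2=Y_{i+1}+a-c_i .
\]
This proves \eqref{eq:clip}. If $l(\gamma)\in(x_i,x_{i+1}]$, then
$\widehat M(\gamma)\le Y_{i+1}$ and $nG_i\le\max_{A_\gamma}\phi+o(1)$. Thus,
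uniformly in $h$ and in $\gamma\in J'$,
\begin{equation}\label{eq:level}
n\bigl(\widehat M(\gamma)-M(\gamma)\bigr)
\le\frac12\max_{A_\gamma}\phi-n\,\omega(l(\gamma))+o(1).
\end{equation}

\textbf{Step (3): cancellation.} We have $|\omega|\le g/2$ and
\[
\int_{x_i}^{x_{i+1}}\omega=\Omega(g_i,t_{i+1})-\Omega(g_i,t_i),
\qquad\text{where}\quad\Omega(g,t)=\int_0^{g/2}\min(y,t)\dd y .
\]
Here $0\le\Omega(g_i,t)\le g_i^2/8$ and
$|\Omega(g_i,t)-\Omega(g_{i+1},t)|\le|g_i^2-g_{i+1}^2|/8=o(n^{-2})$, uniformly
in $i$ and $t$. A sum over consecutive gaps therefore telescopes up to $o(1/n)$.
So $\omega$ satisfies the assumptions of \eqref{eq:weak}, uniformly in $h$.

The image under $l$ of Lebesgue measure on $J'$ has as its absolutely continuous
part the restriction of $\udf'(x)\dd x$ to an interval. By \eqref{eq:weak}, this
part contributes $o(1)$ to the integral of $n\omega$. On the singular part we
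use $n|\omega|\le\phi/2+o(1)$. Integrating \eqref{eq:level} and adding the
corresponding bound for $J''$ gives \eqref{eq:cell}.
\end{proof}

In regular cases, $F_\circ$ is the taut string between the two bounds, a curve
familiar from nonparametric statistics~\cite{DK}. Suppose that the p-box is
carried by $[a,b]$, and that $F_\circ\in\Phi$ has a positive Lipschitz density
there. Suppose also that $F_\circ''>0$ only where $F_\circ=\udf$, and
$F_\circ''<0$ only where $F_\circ=\ldf$. With $\phi=(F_\circ')^{-1/2}$, every
$F\in\Phi$ satisfies
$\int\phi\dd F-\int\phi\dd F_\circ=-\int_a^b(F-F_\circ)\phi'\dd x\le0$. Hence
\[
\Bigl(\int\sqrt{F'}\Bigr)^2\le\int\phi\dd F\int_a^b\frac{\mathrm{d}x}{\phi}
\le\Bigl(\int\sqrt{F_\circ'}\Bigr)^2,
\]
and $F_\circ$ is a maximizer.

\begin{example}
In Example~\ref{ex:strip}, $F_\circ$ is uniform on $[0,1+\delta]$, and
$\edet_n\sim(1+\delta)/(4n)$. In Example~\ref{ex:exp}, the function
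$\phi(x)=10e^{x/10}$ is increasing and $\int_0^\infty\mathrm{d}x/\phi=1$. Thus
$H^2\le\int\phi\dd\ldf=20$, with equality for $F_\circ=\ldf$. It follows that
$\edet_n\sim5/n$. Asymptotically optimal points must follow the exponential
distribution with rate $0.1$, which is more spread out than either bound.
\end{example}

\section{Conclusions}

We have found how far the numerical computation of lower expectations over a
univariate p-box can be improved for Lipschitz functions. Under (M), knowing the
positions of finitely many local minima gives a randomized error $O(n^{-3/2})$.
Knowing only a positive bound on their number leaves the rate at $1/n$ whenever
the two bounds differ, and changes the constant through $W_k$. For deterministic
algorithms, one least favourable distribution in the p-box fixes both the
asymptotic error and, if $H>0$, the distribution of the points.

Three questions are not settled here:
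\begin{itemize}
\item Choice of levels. We count evaluations of $h$. If a whole minimization over
$A_\gamma$ has unit cost, the problem is a different one.
\item Exact constants. Proposition~\ref{prop:asym} gives the randomized constant
only up to absolute factors.
\item Other settings. Conditional expectations, smoother functions and several
variables are not covered by our results.
\end{itemize}

\end{document}
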